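# Exact termination of the simplicial algorithm with ω-subdivision is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplicial algorithm for convex maximization over a polytope converges under ω-subdivision and, for strictly convex objectives, under ω-$k$-section. We ask whether it also stops when the optimality tolerance is zero. Under ω-subdivision this question is undecidable in every fixed dimension $n\ge 8$, even for rational instances with a fixed strictly convex quadratic objective and a unique optimal solution. For every $n\ge6$, ω-subdivision fails to stop on a nonempty open set of convex quadratic instances. For every $k\ge2$, ω-$k$-section fails to stop on an instance of dimension four (five if $k=3$).

**Key words:** Global optimization, convex maximization, simplicial algorithm, ω-subdivision, finite termination, undecidability.

## 1 Introduction

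A convex function attains its maximum over a polytope at a vertex, so convex maximization is a finite problem. The conical algorithm of Tuy [14] and the simplicial algorithm of Horst [3] nevertheless attack it by a subdivision process that is potentially infinite. The natural rule for this process is ω-subdivision, which branches at the solution of the linear relaxation. Its convergence was proved by Locatelli [9] and Jaumard-Meyer [4] for cones, and by Locatelli-Raber [10] for simplices. Kuno-Buckland [6] simplified the simplicial proof by penalizing the constraints. Kuno-Ishihama [7, 8] then introduced ω-$k$-section, which creates at most $k$ children, and proved its convergence for strictly convex objectives.

With zero tolerance these theorems leave two possibilities: the algorithm stops at an optimal solution, or it only approaches one (see [7, Theorem 4.4]). Other branching rules are known to be finite [13, 15]. For the simplicial algorithm with ω-subdivision, Locatelli-Raber [11] proved finiteness under two assumptions. Every vertex of the initial simplex must have a value better than the optimum, and each must violate at most one constraint. They regard the first assumption as mild and the second as strong. To our knowledge, the general case has remained open. Zwart's counterexample [16] concerns cycling in Tuy's original covering method, which cannot occur when the simplices form a partition.

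In this paper we show that the algorithm need not stop, and that no effective criterion can tell when it does. With zero tolerance and strictly convex quadratic objectives, we prove the following.

- For each $k\ge 2$, ω-$k$-section runs forever, without finding the optimal solution, on an instance with $n=4$, or $n=5$ if $k=3$ (Theorem 4.1).
- For each $n\ge6$, ω-subdivision does so on an open set of instances (Theorem 4.2). Random perturbation of the data is therefore no general remedy.
- For each $n\ge8$, termination under ω-subdivision is undecidable (Theorem 5.3).

The main construction is a sequence of simplices that spirals into the optimal vertex, and whose vertices can store and update the configuration of a counter machine. We borrow two ideas for the update. Machines can be simulated by piecewise linear maps of the plane (Koiran-Cosnard-Garzon [5]), and such maps can be evaluated by parametric linear programs (Hempel-Goulart-Lygeros [2]). That an optimization algorithm may implicitly solve a harder problem than its own was shown for the simplex method by Disser-Skutella [1].

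In Section 2 we fix the algorithm. In Section 3 we construct the instances and solve their relaxations. Section 4 treats nontermination and Section 5 undecidability. In Section 6 we carry Theorems 4.1 and 5.3 over to the penalized relaxation of [7].

## 2 The simplicial algorithm with zero tolerance

We consider the problem

$$\text{maximize } f(x)\quad\text{subject to } x\in D, \tag{1}$$

where $D\subset\mathbb R^n$ is a polytope with nonempty interior and $f$ is a strictly convex quadratic function. An $n$-simplex $\Delta_0\supset D$ is part of the input.

For a simplex $\Delta=\operatorname{conv}\{v_1,\dots,v_{n+1}\}$, let $g_\Delta$ be the affine function that interpolates $f$ at the vertices. The relaxation on $\Delta$ is

$$\text{maximize } g_\Delta(x)\quad\text{subject to } x\in D\cap\Delta. \tag{2}$$

Its optimal value $\alpha(\Delta)$ is the *bound* of $\Delta$. Let $\omega(\Delta)=\sum_j\lambda_jv_j$ be an optimal solution, written in barycentric coordinates. Its *support* is $J=\{j\mid\lambda_j>0\}$. For $K\subset J$ with $|K|=\min\{k,|J|\}$, put

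$$u_K=\frac{\sum_{j\in K}\lambda_jv_j}{\sum_{j\in K}\lambda_j},\qquad \rho_K=\min_{j\in K}\|v_j-u_K\|.$$

The *ω-$k$-section* rule [7] takes a set $K$ with the largest $\rho_K$. For each $j\in K$ it forms a child by replacing $v_j$ with $u_K$. Every child contains $\omega(\Delta)$, and no child has a larger bound than $\Delta$. If $k\ge|J|$, then $u_K=\omega(\Delta)$. The case $k=n+1$ is *ω-subdivision*.

The algorithm keeps a list of simplices, initially $\{\Delta_0\}$. The incumbent is the best of the points $\omega(\Delta)$ computed so far. In each iteration a listed simplex with the largest bound is selected. If its bound does not exceed the incumbent value, the algorithm stops. Otherwise the simplex is replaced by its children. Arithmetic is exact, and our results hold however ties are broken.

## 3 A spiral of simplices

Consider the following vectors in $\mathbb R^3$, extended to all $m\in\mathbb Z$ with period six:

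$$\begin{array}{lll}y^0=(30,0,0),&y^1=(-20,10,-20),&y^2=(0,0,30),\\ y^3=(10,-20,-20),&y^4=(0,30,0),&y^5=(-20,-20,10).\end{array}$$

They are the vertices of a triangular prism. Any three consecutive ones are linearly independent, and

$$y^m+2y^{m+1}+2y^{m+2}+y^{m+3}=0$$

for every $m$. Hence $\sum_{i=0}^3a_iy^{t+i}=\sum_{m=0}^5b_my^{t+m}$ holds if and only if, for some $\beta\in\mathbb R$,

$$a=(b_0,b_1,b_2,b_3)+\beta(1,2,2,1)-b_4(0,1,2,2)-b_5(2,2,1,0). \tag{3}$$

Let $n=4+q$ with $q\ge0$, and write $x=(y,\xi,h)\in\mathbb R^3\times\mathbb R^q\times\mathbb R$. The coordinates $\xi$ will serve as memory. We write $e$ for an all-ones vector and $e_j$ for a unit vector. An instance is built from the following data, which have period six in $m$:

- boxes $B_m=\{\xi\mid l^m\le\xi\le20e\}$, where $l^m\in\{0,\dots,19\}^q$ and $l^m\ge e$ unless $3$ divides $m$;
- convex piecewise linear functions $\psi_m\ge0$ on $B_m$, with rational coefficients.

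Throughout, $\delta>0$ is a sufficiently small rational number, and $O(\cdot)$ hides constants that depend only on $q$ and these data. Put

$$E_m(\xi)=(y^m,\ \xi,\ 1+\delta\psi_m(\xi)),\qquad G=(0,-e,1),\qquad H=(0,0,1).$$

Let $C$ be the convex cone generated by $G$, $H$ and all $E_m(\xi)$ with $\xi\in B_m$. It is a rational polyhedral cone, and $\|x\|=O(h)$ on $C$.

The projection of $C$ to the $(y,\xi)$-space contains $(0,-e)$. Since $y^0+\dots+y^5=0$, it also contains $\{0\}\times[19,20]^q$. It therefore contains $\{0\}\times\mathbb R^q$ and every $(y^m,0)$, so it is the whole space. Consequently

$$C=\{x\mid h\ge N(y,\xi)\} \tag{4}$$

for a finite sublinear function $N$, and $H\in\operatorname{int}C$.

The objective function is

$$f(x)=h^2-h+\delta^2\bigl(\|y\|^2+\|\xi\|^2+2e\cdot\xi\bigr).$$

Let $w_0=-H$ and $w_j=(0,-e_j,0)$ for $j=1,\dots,q$. Then $f(w_0)=2$ and $f(w_j)=-\delta^2$ for $j\ge1$.

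**Definition 3.1.** A *simplex of phase $t$ and profile $\theta=(1,\theta_1,\theta_2,\theta_3)$* is a set $\Delta=\operatorname{conv}\{p_0,\dots,p_3,w_0,\dots,w_q\}$ with

$$p_i=E_{t+i}(\xi^i)/r_i,\qquad \xi^i\in B_{t+i},\qquad r_0\ge\delta^{-2},\qquad |r_i/r_0-\theta_i|\le\delta .$$

An affine function $g$ is *admissible* for $\Delta$ if $g(w_j)=f(w_j)$ for all $j$ and $r_ig(p_i)=-1+O(\delta)$ for all $i$.

The function $g_\Delta$ is admissible. With $E^i=r_ip_i$, the points of $\Delta$ are

$$x=\frac{\sum_ia_iE^i+\sum_js_jw_j}{\sum_ia_ir_i+\sum_js_j},\qquad 0\ne(a,s)\ge0. \tag{5}$$

As a linear function of $(a,s)$, the numerator vanishes exactly on a line spanned by a positive vector with $a=(1,2,2,1)$. So $\Delta$ is an $n$-simplex and $0\in\operatorname{int}\Delta$.

We take for $\Delta_0$ a simplex of phase $0$ with $r_i=2^i\delta^{-2}$, and set $D=C\cap\Delta_0$. Then $D\cap\Delta=C\cap\Delta$ for every $\Delta\subset\Delta_0$. We also have

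$$f(x)\le-h/2\qquad\text{for } x\in C \text{ with } h=O(\delta^2). \tag{6}$$

Thus the vertex $0$ of $D$ is the unique optimal solution, and the optimal value is $0$.

**Lemma 3.1.** *Let $\Delta$ have phase $t$, and let $g$ be admissible. Assume one of the following.*

*(i) The profile is $(1,2,4,8)$ or $(1,2,4,29)$. In this case put $a^*=(2,3,2,0)$.*

*(ii) The profile is $(1,2,4,8)$, and some coordinate $j$ has*
$$(\xi^0_j,\dots,\xi^3_j)=(1,0,1,1),\qquad (l^t_j,\dots,l^{t+5}_j)=(1,0,1,1,12,1).$$
*In this case put $a^*=(4,7,6,2)$.*

*Let $\bar\xi=\sum_ia^*_i\xi^i$. Suppose that $\xi^*\in B_{t+4}$ satisfies $\xi^*\le\bar\xi$ and*

$$\psi_{t+4}(\xi)-\psi_{t+4}(\xi^*)\ge\|\xi-\xi^*\|_1\qquad\text{for all }\xi\in B_{t+4}\text{ with }\xi\le\bar\xi. \tag{7}$$

*Then the unique maximizer of $g$ on $C\cap\Delta$ is*

$$x^*=E_{t+4}(\xi^*)/r_4,\qquad r_4=\sum_ia_i^*r_i+\sum_js^*_j .$$

*Its coefficients in (5) are $a^*$, $s_0^*=\sum_ia_i^*-1+O(\delta)$ and $(s^*_1,\dots,s^*_q)=\bar\xi-\xi^*$.*

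*If instead the profile is $(1,2,\frac{29}2,8)$, which we call case (iii), the unique maximizer is $x^*=0$.*

*Proof.* We have $a^*=\beta^*(1,2,2,1)-(0,1,2,2)$, with $\beta^*=2$ in (i) and $\beta^*=4$ in (ii). By (3), $x^*$ lies in $C\cap\Delta$ and has the stated coefficients. Put $v=r_0g(x^*)$. Substitution in (5) shows that, up to $O(\delta)$,

$$v=\tfrac5{16}\ \text{ in (i)},\qquad v=\tfrac{17}{58}\ \text{ in (ii)},\qquad v=\tfrac17\ \text{ in (iii)}.$$

Take any $x\in C\cap\Delta$. Since each $\psi_m$ is convex, the numerator in (5) equals

$$\sum_{m=0}^5b_mE_{t+m}(\eta^m)+\gamma G+\gamma'H$$

for some $b,\gamma,\gamma'\ge0$ and $\eta^m\in B_{t+m}$. Comparing coordinates gives (3), together with

$$(s_1,\dots,s_q)=\sum_ia_i\xi^i-\sum_mb_m\eta^m+\gamma e, \tag{8}$$

$$s_0=\sum_ia_i\bigl(1+\delta\psi_{t+i}(\xi^i)\bigr)-\sum_mb_m\bigl(1+\delta\psi_{t+m}(\eta^m)\bigr)-\gamma-\gamma'.$$

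Let $L$ be $g(x)-g(x^*)$ multiplied by the denominator in (5). We must show that $L<0$ unless $x=x^*$. We have

$$L=\sum_ia_i\bigl(r_ig(p_i)-vr_i/r_0\bigr)+\sum_jc_js_j,\qquad c_j=f(w_j)-v/r_0,$$

where $c_0=2+O(\delta^2)$ and $c_j=O(\delta^2)$ for $j\ge1$. Define

$$\Theta(\eta)=c_0\bigl(1+\delta\psi_{t+4}(\eta)\bigr)+\sum_{j\ge1}c_j\eta_j=2+O(\delta).$$

After $s$ is eliminated, the coefficient of $a_i$ in $L$ is $1-v\theta_i+O(\delta)$, and those of $b_m,\gamma,\gamma'$ are $-2+O(\delta)$. Eliminating $a$ by (3) then gives

$$L=-\mu\beta+\bigl(\nu-\Theta(\eta^4)\bigr)b_4-\sum_{m\ne4}\kappa_mb_m-\kappa\gamma-\kappa'\gamma'. \tag{9}$$

Here $\mu$ and $\nu$ do not depend on $x$, and up to $O(\delta)$,

$$\mu=v(1+2\theta_1+2\theta_2+\theta_3)-6,\qquad \nu=v(\theta_1+2\theta_2+2\theta_3)-5,$$

$$\kappa_i=1+v\theta_i\ \ (i\le3),\qquad \kappa_5=7-v(2+2\theta_1+\theta_2),\qquad\kappa=\kappa'=2 .$$

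In all three cases every $\kappa_m$ exceeds $1$.

In case (iii), the point $x^*=0$ corresponds to $\beta=1$, $b=0$, $\gamma=\gamma'=0$, and it has $L=0$. So $\mu=0$. The coefficient of $b_4$ is $\frac{47}7-7+O(\delta)<0$. Hence $L<0$ unless $b$, $\gamma$ and $\gamma'$ vanish, that is, unless $x=0$.

In cases (i) and (ii), $L=0$ at $x^*$ gives $\nu=\mu\beta^*+\Theta(\xi^*)$. Put

$$\hat\beta=\beta-\beta^*b_4,\qquad Z=|\hat\beta|+\sum_{m\ne4}b_m+\gamma+\gamma'.$$

In case (i), (3) gives $\hat\beta=a_3-b_3$, and therefore

$$\mu\hat\beta+\kappa_3b_3=\mu a_3+(\kappa_3-\mu)b_3 .$$

Here $\mu\ge\frac9{16}-O(\delta)$ and $\kappa_3-\mu=\frac{47}{16}+O(\delta)$.

In case (ii), $\mu=\frac9{58}+O(\delta)$. The $j$th component of (8), with $\eta^m\ge l^{t+m}$ and (3), gives

$$0\le a_0+a_2+a_3-(b_0+b_2+b_3+12b_4+b_5)+\gamma=4\hat\beta-4b_5+\gamma .$$

Hence $\hat\beta+\gamma\ge0$, and we can write $\mu\hat\beta+\kappa\gamma=\mu(\hat\beta+\gamma)+(\kappa-\mu)\gamma$ as a sum of nonnegative terms.

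In both cases (9) therefore yields

$$L\le-Z/10-b_4\bigl(\Theta(\eta^4)-\Theta(\xi^*)\bigr).$$

By (3), $a=b_4a^*+O(Z)$, so (8) implies $b_4\eta^4\le b_4\bar\xi+O(Z)e$. Let $\tilde\eta$ be the componentwise minimum of $\eta^4$ and $\bar\xi$. It belongs to $B_{t+4}$, because $\bar\xi\ge\xi^*\ge l^{t+4}$, and it satisfies $b_4\|\eta^4-\tilde\eta\|_1=O(Z)$. The function $\Theta$ has Lipschitz constant $O(\delta)$, and (7) gives $\Theta(\tilde\eta)-\Theta(\xi^*)\ge\delta\|\tilde\eta-\xi^*\|_1$. We conclude that

$$L\le-Z/20-\delta b_4\|\tilde\eta-\xi^*\|_1 .$$

If $L\ge0$, then $Z=0$. This forces $b_4>0$ and $\eta^4=\tilde\eta=\xi^*$, so that $x=x^*$. ∎

From now on we number the vertices consecutively, writing $p_t=E_t(\xi^t)/r_t$ and

$$\Delta_t=\operatorname{conv}\{p_t,\dots,p_{t+3},w_0,\dots,w_q\}.$$

When case (i) or (ii) applies to $\Delta_t$, we set $p_{t+4}=\omega(\Delta_t)$. Since $a_0^*>0$, the simplex $\Delta_{t+1}$ is then a child of $\Delta_t$ under ω-subdivision.

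**Lemma 3.2.** *As long as case (i) is applied, $r_{t+i}/r_t=2^i+O(\delta^2)$ for $i\le3$. In particular, $\Delta_t$ has phase $t$ and profile $(1,2,4,8)$.*

*Proof.* There is a constant $S=O(1)$ with $0\le r_{t+4}-(2r_t+3r_{t+1}+2r_{t+2})\le S$. Since $2+3\cdot2+2\cdot4=16$, induction gives $2^t\delta^{-2}\le r_t\le2^t(\delta^{-2}+S)-S$. ∎

We will repeatedly use two simple facts. A simplex containing $0$ in its interior has a positive bound, by strict convexity, so the algorithm cannot stop while it is listed. Also, if one child contains $0$ in its interior, no other child contains $0$.

## 4 Nontermination under ω-$k$-section

Let $l^m=2e$, $\psi_m(\xi)=e\cdot\xi-2q$ and $\xi^0=\dots=\xi^3=2e$. Case (i) of Lemma 3.1 then applies forever, with $\xi^*=2e$, $s_0^*=6$ and $s^*_j=12$ for $j\ge1$. For $q=0$ the cone is

$$C=\{(y,h)\mid\ |y_1+y_2+y_3|\le30h,\quad y_1+y_2+y_3-3y_j\le30h\ \ (j=1,2,3)\},$$

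and $w_0$ is the only infeasible vertex of $\Delta_0$.

**Theorem 4.1.** *Let $k\ge2$. Take the above instance with $n=5$ if $k=3$, and with $n=4$ otherwise. Under ω-$k$-section the algorithm never stops, and none of the points $\omega(\Delta)$ it computes is optimal.*

*Proof.* It suffices to show that the rule leads from $\Delta_t$ to $\Delta_{t+1}$ through simplices that all have $\omega=p_{t+4}$. These simplices contain $0$ in their interior, and no other generated simplex contains $0$.

The support of $p_{t+4}$ in $\Delta_t$ consists of $p_t,p_{t+1},p_{t+2},w_0,\dots,w_q$. This settles $k\ge4$.

For $k=2,3$ we first note the following. Let $u$ be a point of the form (5) that keeps some of the coefficients $(a^*,s^*)$, including $a_0^*$ but not $s_0^*$, and sets the others to zero. Let $\Delta'$ arise from $\Delta_t$ by replacing $p_t$ with $u$. The denominator of $u$ times $f(u)$ is $-\sum_ia_i+O(\delta)$. So the equation $g_{\Delta'}(u)=f(u)$ gives $r_tg_{\Delta'}(p_t)=-1+O(\delta)$, and $g_{\Delta'}$ is admissible for $\Delta_t$. As $p_{t+4}\in\Delta'\subset\Delta_t$, Lemma 3.1 gives $\omega(\Delta')=p_{t+4}$.

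It remains to follow the choice of $K$. We multiply all lengths by $r_t$ and omit errors $O(\delta)$. Let $I=\{i\mid p_{t+i}\in K\}$, which is nonempty because $k>q+1$. The $w_j$ are too far away to affect the minimum defining $\rho_K$. The $y$-coordinates of $u_K$ depend only on $I$. Using $\|y^m\|^2=900$, $y^m\cdot y^{m+1}=-600$ and $y^m\cdot y^{m+2}=0$, we obtain the following values.

| $I$ | $\{0,1\}$ | $\{1,2\}$ | $\{0,1,2\}$ | $\{0,2\}$ | one element |
|---|---|---|---|---|---|
| least squared $y$-distance from $u_K$ to a vertex $p_{t+i}$, $i\in I$ | $107.8$ | $79.2$ | $59.8$ | $38.3$ | $0$ |

The coordinates $(\xi,h)$ add at most $5$ to this squared distance if $|I|\ge2$, and at most $45$ if $|I|=1$. So the rule selects $I=\{0,1\}$.

Let $k=2$. Then $K=\{p_t,p_{t+1}\}$, and we follow the child in which $u=u_K$ replaces $p_t$. The new support is $\{u,p_{t+2},w_0\}$. The pair $\{u,p_{t+2}\}$ has $\rho_K^2>59$, while the other two pairs have $\rho_K=3/4$. So the segment from $u$ to $p_{t+2}$ is cut at a point $u'$, and we follow the child in which $u'$ replaces $u$. The support is now $\{u',w_0\}$. The next subdivision is at $p_{t+4}$, and it has $\Delta_{t+1}$ as a child.

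Let $k=3$. The third element of $K$ is $w_0$ or $w_1$, and the vertex nearest to $u_K$ is $p_{t+1}$. The $(\xi,h)$-part of $u_K-p_{t+1}$ is $(\frac14,-\frac58)$ for $w_0$ and $(-\frac54,\frac18)$ for $w_1$. So $w_1$ is selected. In the child where $u_K$ replaces $p_t$, the support is $\{u_K,p_{t+2},w_0\}$. Hence this child is subdivided at $p_{t+4}$, which produces $\Delta_{t+1}$. ∎

*Remark.* The second assumption of Locatelli-Raber [11] cannot be dropped even when the first holds. Let $q=0$, keep $D$, and start from the simplex with vertices $w_0$ and $P_i=4p_i-3w_0$ for $i=0,\dots,3$. We have $f(P_i)=6+20/r_i+O(r_i^{-2})$, so all five vertices are better than the optimum. While $P_i$ is still a vertex, the interpolant has the value $(f(P_i)+6)/4>3$ at $p_i$. These values are distinct and exceed those at the other vertices of $\Delta_0$. So $\omega$ is one of these points $p_i$, and it replaces $P_i$ in the child containing $0$. After four such steps we reach $\Delta_0$.

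The optimal vertices in these examples are degenerate. The next theorem shows that degeneracy is not the cause.

**Theorem 4.2.** *Let $n\ge6$ and $\Delta_0=\{x\in\mathbb R^n\mid x\ge0,\ e\cdot x\le1\}$. Consider*

$$\text{maximize }\ \tfrac12x^{\mathsf T}Qx+c\cdot x\quad\text{subject to }\ Ax\le d,\ \ x\in\Delta_0,$$

*where $Q$ is symmetric positive definite and $A\in\mathbb R^{n\times n}$. There is a nonempty open set of data $(Q,c,A,d)$ on which the algorithm with ω-subdivision never stops and never finds an optimal solution.*

*Proof.* We work in the coordinates $d-Ax$, which we again call $x$ and number from $0$ to $n-1$. The cone $C$ is now the nonnegative orthant. Put $h(x)=e\cdot x$ and $y(x)=\sum_{m=0}^5x_my^m$. Subscripts of the form $t+i$ are read modulo six.

The affine space $\{y(x)=0,\ h(x)=-1\}$ has dimension $n-4$ and contains the twelve points

$$-\tfrac16(e_t+2e_{t+1}+2e_{t+2}+e_{t+3}),\qquad\tfrac16(e_{t+4}-2e_t-3e_{t+1}-2e_{t+2}).$$

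In this space choose a simplex with vertices $w_1,\dots,w_{n-3}$ that has these points in its relative interior. Let $f=h^2-h+\delta^2\|x\|^2$. Let $\Delta_0$ have the vertices $w_j$ and $2^{-i}\delta^2e_i$ for $i=0,\dots,3$.

An affine map taking $\Delta_0$ to the standard simplex puts this instance in the required form. A small change of $(Q,c,A,d)$ leaves $C$ unchanged in our coordinates. It slightly changes the vertices of $\Delta_0$ and the function $f$, which we normalize by $f(0)=0$. As in (6), $0$ remains the unique optimal solution.

Consider a simplex with vertices $E^i/r_i$ and $w_j'$. Assume that $E^i$ is near $e_{t+i}$, $w'_j$ is near $w_j$, $r_i/r_0$ is near $2^i$, and $r_0$ is large. As in (5), its relaxation maximizes a ratio $P/S$ of the linear forms

$$P=\sum_ia_ir_if(E^i/r_i)+\sum_js_jf(w'_j),\qquad S=\Bigl(\sum_ia_ir_i+\sum_js_j\Bigr)\Big/r_0,$$

subject to $0\ne(a,s)\ge0$ and $X=\sum_ia_iE^i+\sum_js_jw_j'\ge0$.

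Look first at the limit in which $\delta$, $1/r_0$ and all deviations vanish. There $P=\sum_ia_i-2h(X)$ and $S=\sum_i2^ia_i$. Put $b_m=X_{t+m}$ for $m\le5$. Then (3) holds, and it yields the identity

$$16P-5S=-9a_3-21b_0-26b_1-36b_2-47b_3-62b_5-32\sum_{m\ge6}X_m .$$

The $n$ linear forms on the right vanish simultaneously only on a line in $\mathbb R^{n+1}$, so they are independent. This line is spanned by a point with $a=(2,3,2,0)$, $s>0$ and $X=e_{t+4}$.

Near the limit, the $n$ forms still vanish on a line through a nearby feasible point with $X=e_{t+4}$. Let $v$ be the value of $P/S$ at that point. Then $P-vS$ is a combination of the $n$ forms, and its coefficients are still negative. So the relaxation has the unique solution $e_{t+4}/r_4$, with

$$r_4=(2r_0+3r_1+2r_2)(1+\text{error}).$$

The error is controlled by $1/r_0$ and by the deviations of the $E^i$ and $w'_j$ alone. Similarly, $X=0$ has a line of solutions spanned by a positive vector, so $0$ is interior to the simplex.

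It remains to keep the ratios $r_i/r_0$ near $2^i$ when the step is repeated. Without the error, the map $(r_0,\dots,r_3)\mapsto(r_1,\dots,r_4)$ is linear, with characteristic polynomial $(z-2)(z+1)(z^2+z+1)$. Write

$$(r_0,\dots,r_3)=R\,(1,2,4,8)+\zeta,$$

where $\zeta$ lies in the complementary invariant subspace. Give that subspace a norm that the map preserves. Fix a small $\chi>0$ and suppose $\|\zeta\|\le\chi R$. If the error is small enough in terms of $\chi$, the next values satisfy $R'\ge\frac32R$ and $\|\zeta'\|\le\frac32\chi R\le\chi R'$.

We choose first $\chi$, then $\delta$, and then the neighborhood of the data. The step then repeats forever, and every simplex in the resulting sequence has $0$ in its interior and $\omega\ne0$. ∎

## 5 Undecidability of termination

A two-counter machine has finitely many states and two nonnegative integer counters. Depending on its state and on which counters are zero, it changes its state and changes each counter by at most one. There is a fixed such machine for which it is undecidable whether a given configuration leads to the halting state [12]. We fix this machine. Call a function *DC* if it is a difference of two convex piecewise linear functions with rational coefficients. The following encoding is in the spirit of [5].

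**Lemma 5.1.** *The configurations can be encoded computably as rational points of $[3,4]^2$ so that the following holds for a map $\Phi:\mathbb R^2\to[0,4]^2$ with DC components. It sends the code of each halting configuration to $0$, and the code of any other configuration to the code of its successor.*

*Proof.* Let the states be $0,\dots,S-1$. Encode state $i$ with counters $c_1,c_2$ as

$$\Bigl(3+\frac{2i+2^{-c_1}}{2S},\ \ 3+2^{-c_2}\Bigr).$$

A number $2^{-c}$ equals $1$ if $c=0$ and lies in $[0,\frac12]$ otherwise. So the codes fall into finitely many disjoint closed, possibly degenerate, rectangles $R$, one for each state and pattern of zero counters. On each rectangle, each component of the required map is a rational affine function $A_R$.

For a large integer $\Lambda$, the function $\max_R\{A_R(z)-\Lambda\operatorname{dist}_1(z,R)\}$ agrees with $A_R$ on every $R$. Truncate it to $[0,4]$. The result is DC, because DC functions are closed under sums, maxima and minima. ∎

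We now specify the data of Section 3 for $q=4$. If $3\nmid m$, let $l^m=e$ and $\psi_m(\xi)=e\cdot\xi$.

If $3\mid m$, split $\xi$ into an *input* $\xi'\in\mathbb R^2$ and an *output* $\xi''\in\mathbb R^2$. The input is $(\xi_1,\xi_2)$ for $m\equiv0$ and $(\xi_3,\xi_4)$ for $m\equiv3 \pmod 6$. Thus the output coordinates of phase $m$ are the input coordinates of phase $m+3$. Let $l^m$ equal $12$ on the input and $0$ on the output.

Put $\Psi(\xi')=\Phi((\xi'-4e)/3)$, and write $\Psi_j=U_j-V_j$ with $U_j,V_j$ convex. Let $\Gamma=\sum_j(U_j+V_j)$, and define

$$\psi_m(\xi)=\|\xi''-\Psi(\xi')\|_1+\Gamma(\xi')-\Lambda\,e\cdot\xi'+\Lambda'.$$

This use of a DC decomposition follows [2]. The function $\psi_m$ is convex, since

$$|\xi''_j-U_j+V_j|+U_j+V_j=\max\{\xi_j''+2V_j,\ 2U_j-\xi_j''\}.$$

Choose the integer $\Lambda$ to exceed by at least one the sum of the $\ell_1$ Lipschitz constants of $\Psi$ and $\Gamma$. Choose $\Lambda'$ so that $\psi_m\ge0$ on $B_m$.

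If $\xi'\le\bar\xi'$, then $e\cdot(\bar\xi'-\xi')=\|\bar\xi'-\xi'\|_1$. The triangle inequality therefore shows that the hypotheses on $\xi^*$ in Lemma 3.1, including (7), hold with

$$\xi^*=\begin{cases}e&\text{if }3\nmid t+4\text{ and }\bar\xi\ge e,\\ (\bar\xi',\Psi(\bar\xi'))&\text{if }3\mid t+4,\ \bar\xi'\in[12,20]^2\text{ and }\bar\xi''\ge4e.\end{cases} \tag{10}$$

To obtain $n>8$, append coordinates $\xi_j$ with $l_j^m=1$ and add them to every $\psi_m$. They keep the value $1$, and we omit them below.

Let $z^0$ be the code of an initial configuration, and let $z^{i+1}=\Phi(z^i)$. The instance for $z^0$ is given by

$$\xi^0=(12,12,1,1),\qquad\xi^1=\xi^2=e,\qquad\xi^3=(z^0,12,12).$$

The number $\delta$, the function $f$, the cone $C$ and all vertices of $\Delta_0$ except $p_3$ are independent of $z^0$.

**Lemma 5.2.** *If the machine does not halt from $z^0$, then $\Delta_t$ is defined for all $t$. If it halts, then $\omega(\Delta_t)=0$ for some $t$.*

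*Proof.* We show by induction that $\xi^t=e$ when $3\nmid t$, and that the output of $\xi^{3i+3}$ is $z^i$, until the value $0$ has been written.

The point $p_t$ is computed from $\Delta_{t-4}$ by case (i) of Lemma 3.1, with

$$\bar\xi=2\xi^{t-4}+3\xi^{t-3}+2\xi^{t-2}\ge4e .$$

If $3\nmid t$, then (10) gives $\xi^t=e$. If $t=3i+6$ and $z^i\in[3,4]^2$, the input part of $\bar\xi$ is $4e+3z^i\in[13,16]^2$. So the output of $\xi^t$ is $\Phi(z^i)=z^{i+1}$. Together with Lemma 3.2, this proves the first assertion.

If the machine halts, there is a first multiple $T$ of $3$ for which $\xi^T$ has output $0$. As before, $\xi^{T+1}=\xi^{T+2}=e$.

The simplex $\Delta_{T-1}$ now satisfies (ii), with $j$ an output coordinate of phase $T$. Here $\bar\xi=12e+7\xi^T$, whose input part for phase $T+3$ is $12e$. So (10) applies, and $r_{T+3}/r_{T-1}=58+O(\delta^2)$.

Thus $\Delta_T$ has profile $(1,2,4,29)$. Case (i) applies to it with $\xi^*=e$ and gives $r_{T+4}/r_T=16+O(\delta^2)$. Then $\Delta_{T+1}$ has profile $(1,2,\frac{29}2,8)$, and case (iii) gives $\omega(\Delta_{T+1})=0$. ∎

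**Theorem 5.3.** *For every $n\ge8$ there are a rational strictly convex quadratic function $f$ on $\mathbb R^n$ and a rational polyhedral cone $C$ for which the following problem is undecidable.*

> *Given a rational simplex $\Delta_0$ such that $0\in\operatorname{int}\Delta_0$ and $0$ is the unique maximizer of $f$ on $D=C\cap\Delta_0$, decide whether the algorithm with ω-subdivision and zero tolerance stops.*

*It is also undecidable whether the algorithm ever finds the optimal solution.*

*Proof.* If the machine does not halt, the list always contains some $\Delta_t$, and no other listed simplex contains $0$. The algorithm then neither stops nor finds $0$.

Suppose that the machine halts, and let $\omega(\Delta_{t^*})=0$. We claim that only finitely many simplices with a positive bound can be generated.

Otherwise, König's lemma gives an infinite branch $\Delta^1\supset\Delta^2\supset\cdots$ with bounds $\alpha_i>0$ and solutions $\omega^i$. As in [6], we examine it through bounded dual multipliers. Every vertex of $\Delta^i$ is a point of $D$ or one of the $w_j$. So $w_0$ is the only possible vertex with $f>0$, and it lies in the support of every $\omega^i$.

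Linear programming duality gives a vector $\pi^i$ in the dual cone of $C$ such that

$$\ell_i(x):=\alpha_i-\pi^i\cdot x\ \ge\ g_{\Delta^i}(x)\ \ge\ f(x)\qquad(x\in\Delta^i),$$

with $\ell_i=f$ at each vertex in the support of $\omega^i$. At $w_0$ this equality reads $\pi^i\cdot H=2-\alpha_i<2$. Since $H\in\operatorname{int}C$, the vectors $\pi^i$ are bounded.

Let $x^i$ be the vertex that is replaced in passing from $\Delta^i$ to $\Delta^{i+1}$. It lies in the support, so $\ell_i(x^i)=f(x^i)$. Each vertex is replaced at most once. Hence $x^i=\omega^{j(i)}$ for all large $i$, with $j(i)\to\infty$.

Pass to a subsequence along which $\ell_i\to\ell$ and $x^i\to\hat x\in D$. We may also assume that the vertices of $\Delta^{j(i)}$ converge to points $\hat v_m$, and that the barycentric coordinates of $\omega^{j(i)}$ converge to numbers $\hat\lambda_m$. The points $\hat x$ and $\hat v_m$ lie in $\bigcap_i\Delta^i$, where $\ell\ge f$. Therefore

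$$f(\hat x)=\ell(\hat x)=\sum_m\hat\lambda_m\ell(\hat v_m)\ \ge\ \sum_m\hat\lambda_mf(\hat v_m)=\lim_i\alpha_{j(i)}\ \ge\ 0 .$$

It follows that $\hat x=0$. So every $\Delta^i$ contains $0$. The branch must then pass through $\Delta_{t^*}$ and on to a child that has $0$ as a vertex. Let $F$ be the facet of this child opposite $0$.

On a simplex with vertex $0$ the interpolant is linear, and $C$ is a cone. If the bound is positive, every solution of (2) therefore lies in the facet opposite $0$. By induction, all later $\omega^i$ lie in $F$. This contradicts $\omega^{j(i)}\to0$ and proves the claim.

The algorithm selects simplices with a positive bound as long as any is listed. After finitely many iterations none is left. By then $\Delta_{t^*}$ has been generated, so the incumbent is $0$ and the algorithm stops.

Thus the algorithm stops, and finds the optimal solution, exactly when the machine halts from $z^0$. ∎

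**Corollary 5.4.** *For $n\ge8$, no computable function of the input length bounds the number of iterations of all terminating runs of the algorithm with ω-subdivision and zero tolerance on rational instances.*

*Proof.* Running the algorithm for that many iterations would decide whether it stops. ∎

## 6 The penalized relaxation

In [7], an interior point $o$ of $D$ is taken as the origin, and (2) is replaced by

$$\text{maximize }\ g_\Delta(x)-M\tau\quad\text{subject to }\ x\in\Delta\cap\bigl(o+(1+\tau)(D-o)\bigr),\ \ \tau\ge0. \tag{11}$$

Its optimal value is the bound, and its solution $\omega$ may become the incumbent even if it is infeasible. That paper also assumes $f\ge0$ on $\Delta_0$. We can arrange this by adding a constant, which has no effect at zero tolerance.

For the instances of Section 3 take $o=\vartheta H$, with $\vartheta>0$ small. By (4), problem (11) amounts to maximizing

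$$\Pi_\Delta(x)=g_\Delta(x)-M'\varphi(x),\qquad\varphi(x)=\max\{0,\ N(y,\xi)-h\},\qquad M'=M/\vartheta,$$

over $\Delta$. For any prescribed $M>0$, we can make $M'$ as large as we wish by the choice of $\vartheta$.

**Proposition 6.1.** *If $M'$ is sufficiently large, Theorems 4.1 and 5.3 remain true with (11) in place of (2).*

*Proof.* Call $\Delta$ *plain* if it has a vertex in $D$ and if $f\le0$ at each of its vertices other than $w_0$. Let $\Delta$ be plain, let $M'\ge4$, and let $x$ maximize $\Pi_\Delta$. Then $\Pi_\Delta(x)\ge-1$.

Suppose that $x\notin C$ and that $x$ has positive weight on $w_0$. For small $s>0$, the point $x'=(x-sw_0)/(1-s)$ lies in $\Delta$ and satisfies

$$\Pi_\Delta(x')=\frac{\Pi_\Delta(x)+(M'-2)s}{1-s}>\Pi_\Delta(x),$$

a contradiction. So either $x\in D$ or $g_\Delta(x)\le0$, and in both cases $f(x)\le0$. Moreover, (11) has a positive value exactly when (2) does, and the two problems then have the same value and the same solutions.

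Under ω-subdivision, the children of a plain simplex with a positive bound are plain. The proof of Theorem 5.3 therefore applies unchanged.

In Theorem 4.1, the simplices containing $0$ are plain, so they are subdivided as before. We must show that no other simplex supplies an incumbent with $f\ge0$. Let $\Delta'$ be such a simplex, descending from $\Delta_t$ but not from $\Delta_{t+1}$, and let $\omega'$ be its solution.

Applied to $\Delta_t$ with $M'=4$, the first part gives $g_{\Delta_t}-4\varphi\le\alpha(\Delta_t)=O(1/r_t)$ on $\Delta_t$. So for $M'\ge8$ and every simplex $\Delta\subset\Delta_t$,

$$\Pi_\Delta(x)\le O(1/r_t)-M'\varphi(x)/2\qquad(x\in\Delta). \tag{12}$$

Also $\|x\|=O(1/r_t+\varphi(x))$ on $\Delta_t$, because $h\le O(1/r_t)$ there and $x+\varphi(x)H\in C$.

The parent of $\Delta'$ was selected while a simplex with a positive bound was listed, so its own bound is positive. By (12), its solution $\omega$ satisfies $M'\varphi(\omega)=O(1/r_t)$. Since $\omega\in\Delta'$,

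$$\Pi_{\Delta'}(\omega')\ge f(\omega)-M'\varphi(\omega)\ge-O(1/r_t).$$

Using (12) again, we get $\varphi(\omega')=O(1/(M'r_t))$.

The set $r_t\Delta_{t+1}$ contains the simplex with vertices $r_tp_{t+1},\dots,r_tp_{t+4},w_0,\dots,w_q$. This simplex is within $O(\delta)$ of one of six fixed simplices, each with $0$ in its interior. As $\omega'\notin\operatorname{int}\Delta_{t+1}$, we have $\|\omega'\|\ge c/r_t$ for a constant $c>0$.

For large $M'$, the point $\omega'+\varphi(\omega')H\in C$ thus has $h\ge c'/r_t$, for another constant $c'>0$. By (6),

$$f(\omega')\le-\frac{c'}{2r_t}+O\Bigl(\frac1{M'r_t}\Bigr)<0 .\qquad∎$$

## 7 Concluding remarks

Both alternatives in the convergence theorem of [7] occur, and under ω-subdivision with $n\ge8$ no algorithm can tell in advance which one will. None of this affects termination with a positive tolerance. It shows that a guarantee of exact termination needs either a restriction on the instances or a change in the algorithm.

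Our undecidability proof uses relaxations with large support, so it does not cover ω-$k$-section for small $k$, although nontermination holds for every $k\ge2$. We also leave open whether ω-subdivision always stops for $n\le3$.
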